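\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\kl}{\mathrm{kl}}

\title{Learning with Safety Constraints:\\
A Short Proof of the Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner in an unknown Constrained Markov Decision Process (CMDP) must find a policy that is nearly optimal and nearly feasible. HasanzadeZonuzy, Bura, Kalathil and Shakkottai gave two PAC bounds for this task, one with a generative model and one online. We give a short proof of both. Its main step applies the Cauchy--Schwarz inequality to a conditional expectation and its reciprocal, and this replaces the whole variance analysis. We obtain the generative bound with its original constant for every accuracy, and the online bound with fewer logarithmic factors. The printed algorithms need two small repairs, without which we show the original statements to be false.
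\end{abstract}

\section{Introduction}

A CMDP models a controller that maximizes expected reward while keeping $N$ expected costs within given budgets \cite{altman}. When the transition kernel is unknown, one may plan optimistically over all kernels consistent with the data. HasanzadeZonuzy et al.\ \cite{hbks} study two such algorithms for states $S$, actions $A$ and horizon $H$. Their Theorem~1 says that Optimistic-GMBL reaches accuracy $\epsilon$ with $\tilde O(|S|^2|A|H^3/\epsilon^2)$ samples. Their Theorem~2 says that Online-CRL misses accuracy $\epsilon$ in only $\tilde O(|S|^2|A|H^2/\epsilon^2)$ episodes.

The hard part of both results is the power of $H$, since adding up the value errors of individual steps loses one factor. The analysis in \cite{hbks} has fourteen lemmas. It uses a Bellman equation for variances, a comparison of variances between models, a recursion over higher moments, and a classification of state-action pairs by knownness and importance. None of these is needed here.

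\paragraph{Main Contributions:}\mbox{}\\
(i) We compare two models by one application of Cauchy--Schwarz per step and a telescoping sum (Lemma~\ref{lem:compare}). This covers every bounded function of the trajectory, and so treats the objective and all constraints together.\\[3pt]
(ii) We deduce both theorems of \cite{hbks}. The generative bound follows by substitution, and the online bound by one more telescoping sum. The only outside result of any depth is the Chernoff bound for a coin, in its maximal form.\\[3pt]
(iii) We repair two details of the algorithms. A coefficient $2/3$ in the confidence radius is too small, and any value in $[1,4]$ works. Also, the online counts must stop at the threshold $|S|mH$, as the analysis in \cite{hbks} assumes but the pseudocode omits. Appendix~\ref{app:repair} gives a counterexample when either repair is left out. All other parameters are unchanged.

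\paragraph{Related Work:}
The variance method of \cite{hbks} comes from \cite{azar,lh,db}, and the planning step appears in \cite{efroni}. Kalagarla et al.\ \cite{kjn} use the method of \cite{db} for a related online algorithm. Their bound is free of $N$ but cubic in $|S|$ in the worst case. Bounds linear in $|S|$ are known for different, primal-dual algorithms with a single constraint \cite{vys,lly}.

Bounding the distance between two processes by their one-step Hellinger distances is a classical idea \cite{kls}. Foster et al.\ \cite{fkqr} use it in reinforcement learning. A subadditivity theorem with an absolute constant is derived in \cite[Lemma D.2]{fhqr} from Jayram's cut-and-paste argument \cite{jayram}. Wang et al.\ \cite{wzls} combine one-step Hellinger distances with a variance analysis.

The closest methods are in two recent papers on regret. Levy et al.\ \cite{levy} save horizon factors in contextual MDPs by applying the theorem of \cite{fhqr} to whole and stopped trajectories. Zhang \cite{zhang} works with Hellinger distances inside Bernstein confidence sets, and proves a comparison of trajectory laws for adversarial MDPs. Lemma~\ref{lem:compare} is thus an inequality of a known type. Our contribution is its direct proof, which needs no subadditivity theorem, and the resulting PAC analysis. The Cauchy--Schwarz step is the easy half of the variational formula for fidelity \cite{alberti}. The online section also uses three standard devices: grouping sample sizes into blocks \cite{gc}, a logarithmic potential \cite{aps}, and an exponential supermartingale \cite[Lemma A.4]{fkqr}. Each is written out where it is used.

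\section{Notation and Problem Formulation}

\paragraph{Notation and Setup:}
Write $x=(s,a)$ for a state-action pair. An episode starts at a fixed state $s_0$ and produces a trajectory $x_0,\dots,x_{H-1}$. Actions are drawn from a policy, $a_h\sim\pi(s_h,\cdot,h)$, and states from the kernel, $s_{h+1}\sim P(\cdot|x_h)$. We write $\E_P^\pi$ for the resulting expectation, and $\E_Q^\pi$ when a kernel $Q=(Q_h)$, possibly depending on the step, replaces $P$. With reward $r$ and costs $c_1,\dots,c_N$, put
\[
V^\pi=\E_P^\pi\sum_{h=0}^{H-1}r(x_h),\qquad
C_i^\pi=\E_P^\pi\sum_{h=0}^{H-1}c_i(x_h).
\]
The CMDP problem is to maximize $V^\pi$ subject to $C_i^\pi\le\bar C_i$ for all $i$.

\begin{assumption}\label{a:cmdp}
The sets $S$ and $A$ are finite, and $r,c_1,\dots,c_N$ take values in $[0,1]$. The problem is feasible, with optimal value $V^*$.
\end{assumption}

For distributions $p,q$ on a finite set, we use the Hellinger-type quantity
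\begin{equation}\label{eq:d}
d(p,q):=1-\Big(\sum_y\sqrt{p(y)q(y)}\Big)^2
\le\sum_y\Big(\sqrt{p(y)}-\sqrt{q(y)}\Big)^2 .
\end{equation}
The inequality is $1-\rho^2\le2(1-\rho)$. Note that $0\le d\le1$.

\paragraph{Constrained-RL Problem:}
The learner knows everything except $P$, and seeks a policy of the following kind.

\begin{definition}
A policy $\pi$ is \emph{$\epsilon$-good} if $V^\pi\ge V^*-\epsilon$ and $C_i^\pi\le\bar C_i+\epsilon$ for all $i$.
\end{definition}

\section{Sample Complexity of Generative Model Based Learning}

Fix a confidence level $L\ge1$ and a coefficient $b\in[1,4]$. The value printed in \cite{hbks} is $b=2/3$; this is the first repair. Define the radius
\[
\beta_n(\hat p)=\min\Bigg\{\sqrt{\frac{2\hat p(1-\hat p)L}{n}}+\frac{bL}{n},\ \sqrt{\frac{L}{2n}}\Bigg\}.
\]
Suppose that $x$ has $n$ recorded successors, with empirical distribution $\widehat P(\cdot|x)$. Call a distribution $p$ on $S$ \emph{plausible at $x$} if
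\[
|p(s')-\widehat P(s'|x)|\le\beta_n\big(\widehat P(s'|x)\big)\quad\text{for all }s'.
\]
When $n=0$, every distribution is plausible. Let $\M$ be the set of kernels $(Q_h)$ whose rows are all plausible.

The extended linear program $\mathrm{ELP}(\M)$ maximizes the value jointly over policies and kernels in $\M$, with the constraints evaluated in the chosen kernel (Appendix~\ref{app:elp}). If $P\in\M$, then $P$ with a true optimal policy is a candidate. Hence a solution $(\tilde\pi,\tilde P)$ exists, and its value and costs under $\tilde P$ satisfy
\begin{equation}\label{eq:optimism}
\tilde V^{\tilde\pi}\ge V^*,\qquad \tilde C_i^{\tilde\pi}\le\bar C_i\quad\text{for all }i.
\end{equation}

\begin{quote}
\textbf{Algorithm 1: Optimistic-GMBL \cite{hbks}.}
Set $\delta_P=\delta/(12(N+2)|S|^2|A|H)$ and $L=\log(4/\delta_P)$. Sample each pair $n$ times, where
\[
n=\Big\lceil\frac{256|S|H^3L_0}{\epsilon^2}\Big\rceil,\qquad
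L_0=\log\frac{12(N+2)|S||A|H}{\delta}.
\]
Return the policy $\tilde\pi$ given by $\mathrm{ELP}(\M)$.
\end{quote}

\subsection{PAC Analysis of Optimistic-GMBL}

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{a:cmdp}, for all $\epsilon>0$ and $\delta\in(0,1)$, Algorithm~1 returns an $\epsilon$-good policy with probability at least $1-\delta$. Up to the rounding of $n$, the number of samples is
\[
\frac{256}{\epsilon^2}|S|^2|A|H^3\log\frac{12(N+2)|S||A|H}{\delta}.
\]
\end{theorem}

This is Theorem~1 of \cite{hbks} without its restriction $\epsilon<\frac29\sqrt{H/|S|}$. We show in turn that the true rows are plausible, that plausible rows are close in $d$, and that close rows give close values. The first lemma allows a range of sample sizes, for later use online.

\begin{lemma}\label{lem:cover}
Let $\hat p_n$ be the mean of the first $n$ terms of an i.i.d.\ Bernoulli$(p)$ sequence. For integers $1\le n_0\le n_1$,
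\[
\PP\big(|p-\hat p_n|>\beta_n(\hat p_n)\text{ for some }n\in[n_0,n_1]\big)\le2e^{-Ln_0/n_1}.
\]
\end{lemma}

\begin{proof}
We may assume $0<p<1$. Let $\kl$ denote binary relative entropy. The maximal Chernoff bound states that, for $z>0$,
\[
\PP\big(\kl(\hat p_n,p)>z\text{ for some }n\ge n_0\big)\le2e^{-n_0z}.
\]
(This is \cite[Theorem 1]{hoeffding} for each tail, with Doob's inequality for the reverse submartingale $e^{\theta\hat p_n}$ in place of Markov's inequality.) Taking $z=L/n_1$, it suffices to show that $\Delta:=|p-\hat p|>\beta_n(\hat p)$ implies $\kl(\hat p,p)>u:=L/n$.

Put $v=\hat p(1-\hat p)$. Since $y(1-y)\le\min\{1/4,\ v+|y-\hat p|\}$,
\[
\kl(\hat p,p)=\int_{\hat p}^{p}\frac{y-\hat p}{y(1-y)}\,dy
\ge\max\Big\{2\Delta^2,\ \int_0^\Delta\frac{t\,dt}{v+t}\Big\}.
\]
The first term exceeds $u$ if $\Delta>\sqrt{u/2}$. The second exceeds $u$ if $\Delta>\sqrt{2vu}+u$, because the substitution $t=\sqrt{2vw}+w$ has $dt/dw=1+v/\sqrt{2vw}\ge(v+t)/t$. As $b\ge1$, one of these cases applies.
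\end{proof}

\begin{lemma}\label{lem:diam}
Put $B=16|S|L$. If $p$ and $q$ are plausible at a pair with $n\ge1$ recorded successors, then $d(p,q)\le B/n$.
\end{lemma}

\begin{proof}
Let $u=L/n$. We bound each of the $|S|$ terms on the right of \eqref{eq:d} by $16u$. Fix a coordinate, with empirical value $\hat p$ and radius $\beta\le\sqrt{2\hat pu}+4u$. If $\hat p\le8u$, then $\beta\le8u$, and the term is at most $|p(y)-q(y)|\le2\beta\le16u$. Otherwise $\beta\le\sqrt{8\hat pu}\le\hat p$, and the term is at most
\[
\big(\sqrt{\hat p+\beta}-\sqrt{\hat p-\beta}\big)^2
=\frac{4\beta^2}{\big(\sqrt{\hat p+\beta}+\sqrt{\hat p-\beta}\big)^2}
\le\frac{4\beta^2}{2\hat p}\le16u.\qedhere
\]
\end{proof}

The next lemma is the main step. The one-step errors add up under a square root, which is what saves the factor of $H$.

\begin{lemma}\label{lem:compare}
Suppose that $d(P(\cdot|x),Q_h(\cdot|x))\le\gamma(x)$ for all $x$ and $h$, and put $Z=\min\{1,\sum_{h=0}^{H-1}\gamma(x_h)\}$. For every policy $\pi$ and every function $R$ of the trajectory with values in $[0,1]$,
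\[
|\E_P^\pi R-\E_Q^\pi R|\le\sqrt{8\,\E_P^\pi Z}.
\]
\end{lemma}

\begin{proof}
We omit the superscript $\pi$. Fix $\lambda>0$ and put $F=1+\lambda R$. Given a prefix $x_0,\dots,x_h$, let $F_h$ be the expectation of $F$ when the episode is completed using $\pi$ and $Q$. This is defined for every prefix, even one that is impossible under $Q$. We have $F_h\ge1$ and $F_{H-1}=F$.

For $h<H-1$, let $p$ and $q$ be the laws of $x_{h+1}$ after this prefix under $P$ and $Q$. Both draw the action from $\pi$, so summing over the action gives $d(p,q)\le\gamma(x_h)$. By Cauchy--Schwarz, with sums over $x_{h+1}$,
\[
1-\gamma(x_h)\le\Big(\sum\sqrt{pq}\Big)^2
\le\Big(\sum qF_{h+1}\Big)\Big(\sum\frac{p}{F_{h+1}}\Big)
=F_h\,\E_P\Big[\frac1{F_{h+1}}\,\Big|\,x_0,\dots,x_h\Big].
\]
Dividing by $F_h\ge1$ gives
\begin{equation}\label{eq:step}
\E_P\Big[\frac1{F_h}-\frac1{F_{h+1}}\,\Big|\,x_0,\dots,x_h\Big]\le\gamma(x_h).
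\end{equation}

Let $\tau$ be the first $h$ with $\gamma(x_0)+\dots+\gamma(x_h)>1$, or $H-1$ if there is none. Then $\sum_{h<\tau}\gamma(x_h)\le Z$. Also $1/F_\tau\le1/F+Z$, because $\tau=H-1$ or $Z=1$. The event $\{h<\tau\}$ depends only on $x_0,\dots,x_h$, so we may sum \eqref{eq:step} over $h<\tau$:
\[
\E_P[1/F_0]\le\E_P[1/F_\tau]+\E_PZ\le\E_P[1/F]+2\E_PZ.
\]
The law of $x_0$ is the same in both models, so $\E_PF_0=1+\lambda\E_QR$. Using $1-y\le1/(1+y)\le1-y+y^2$ for $y\ge0$, we obtain
\[
1-\lambda\E_QR\le1-\lambda\E_PR+\lambda^2+2\E_PZ.
\]
Thus $\E_PR-\E_QR\le\inf_{\lambda>0}(\lambda+2\E_PZ/\lambda)=\sqrt{8\E_PZ}$. Replacing $R$ by $1-R$ gives the other sign.
\end{proof}

Apply the lemma to $(\tilde\pi,\tilde P)$, taking for $R$ the total reward and each total cost, divided by $H$. Together with \eqref{eq:optimism}, this shows that if $P\in\M$ and $\gamma(x)$ bounds $d$ between any two distributions plausible at $x$, then
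\begin{equation}\label{eq:good}
\tilde\pi\text{ is $\epsilon$-good whenever }\
\E_P^{\tilde\pi}\min\Big\{1,\sum_{h=0}^{H-1}\gamma(x_h)\Big\}\le\frac{\epsilon^2}{8H^2}.
\end{equation}
This implication is deterministic, so the dependence of $\tilde\pi$ on the data causes no difficulty.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemma~\ref{lem:cover} with $n_0=n_1=n$ and a union bound over $(x,s')$, we have $\PP(P\notin\M)\le2|S|^2|A|e^{-L}\le\delta$. When $P\in\M$, Lemma~\ref{lem:diam} allows $\gamma=B/n$ in \eqref{eq:good}. Since $L=L_0+\log(4|S|)\le2L_0$,
\[
\frac{HB}{n}\le\frac{32|S|HL_0\,\epsilon^2}{256|S|H^3L_0}=\frac{\epsilon^2}{8H^2}.\qedhere
\]
\end{proof}

\section{Sample Complexity of Online Learning}

Without a generative model, the learner sees only the trajectories of its own policies. Online-CRL plans again before each episode. Its parameters are an integer $m$ and
\[
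T=|S|mH,\qquad \delta_1=\frac{\delta}{4(N+1)|S|^3|A|m},\qquad L=\log\frac4{\delta_1}.
\]
We require only that
\begin{equation}\label{eq:m}
m\ge256H^2L/\epsilon^2 .
\end{equation}
The choice in \cite{hbks} is, up to rounding, the solution of
\[
m=1280\,\frac{|S|H^2}{\epsilon^2}(\log_2\log_2H)^2\log_2^2\Big(\frac{8|S|^2H^2}{\epsilon}\Big)L,
\]
where for $H\le2$ we read the degenerate factor $\log_2\log_2H$ as $1$. This choice satisfies \eqref{eq:m}. It has $m/L$ bounded by a polynomial in $|S|$, $H$ and $1/\epsilon$, so that $L=O\big(\log\frac{2(N+1)|S||A|H}{\epsilon\delta}\big)$.

\begin{quote}
\textbf{Algorithm 2: Online-CRL \cite{hbks}.}
For $k=1,2,\dots$, as long as some pair has fewer than $T$ visits: form the set $\M_k$ of plausible kernels from the recorded successors, compute $\tilde\pi_k$ by $\mathrm{ELP}(\M_k)$, and play it for one episode. Record the first $T$ successors of each pair.
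\end{quote}

Recording only $T$ successors is the second repair; the proof of Lemma~12 in \cite{hbks} already assumes it. If the ELP is infeasible, any policy may be played.

\subsection{PAC Analysis of Online-CRL}

\begin{theorem}\label{thm:online}
Let Assumption~\ref{a:cmdp} and \eqref{eq:m} hold, with $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the policy $\tilde\pi_k$ is $\epsilon$-good in all but at most
\[
1056\,\frac{|S|^2|A|H^2}{\epsilon^2}\,L\,\log_2\frac{18H^3}{\epsilon^2}
\]
episodes. For the choice of $m$ in \cite{hbks}, this is $\tilde O\big(\frac{|S|^2|A|H^2}{\epsilon^2}\log\frac{N+1}{\delta}\big)$.
\end{theorem}

This is Theorem~2 of \cite{hbks}, with the quantifiers in the usual PAC order, as in the proof given there. It holds even if the algorithm never stops. Besides $L$, the bound has one logarithmic factor, where the original has four and a factor $(\log_2\log_2H)^2$.

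We first check that the true kernel stays plausible. We then count the episodes in which the condition in \eqref{eq:good} can fail.

\begin{lemma}\label{lem:always}
With probability at least $1-\delta/2$, we have $P\in\M_k$ for all $k$.
\end{lemma}

\begin{proof}
Draw in advance an i.i.d.\ sequence of successors for each pair, and reveal one at each visit. It suffices to cover the sample sizes $1,\dots,T$ for each $(x,s')$. Put $J=|S|m$, so that $T=JH$ and $J\ge HL$. Split the sizes into the singletons $1,\dots,J$ and at most $J$ further intervals $[n_0,n_1]$ of at most $H$ integers each. On the latter, $Ln_0/n_1\ge L-LH/J\ge L-1$. By Lemma~\ref{lem:cover}, the failure probability is at most
\[
|S|^2|A|\cdot2J(1+e)e^{-L}\le2|S|^3|A|m\,\delta_1\le\delta/2.\qedhere
\]
\end{proof}

Let $n_k(x)$ count all visits to $x$ before episode $k$. With $B=16|S|L$ as before, define
\[
\eta=\frac{\epsilon^2}{16H^2},\qquad n_*=\frac{HB}{\eta},\qquad
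\gamma_k(x)=\frac{2B}{B+n_k(x)}\,\mathbb I\{n_k(x)<n_*\}.
\]
Condition \eqref{eq:m} says exactly that $n_*\le T$. Let $Z_k=\min\{1,\sum_h\gamma_k(x_h)\}$ along the trajectory of episode $k$, and let $z_k$ be its conditional expectation given the earlier episodes. Both are zero once the algorithm has stopped.

\begin{lemma}\label{lem:count}
Put $\ell=\log_2(18H^3/\epsilon^2)$. With probability at least $1-\delta/2$, we have $\sum_kz_k\le66|S|^2|A|L\ell$.
\end{lemma}

\begin{proof}
Group the steps of episode $k$ by pair. Since $2B\ge1$ and $\min\{1,y\}\le\log_2(1+y)$ for $y\ge0$,
\[
Z_k\le2B\sum_{x:\,n_k(x)<n_*}\min\Big\{1,\frac{n_{k+1}(x)-n_k(x)}{B+n_k(x)}\Big\}
\le2B\sum_{x:\,n_k(x)<n_*}\log_2\frac{B+n_{k+1}(x)}{B+n_k(x)}.
\]
For each $x$, the logarithms telescope over $k$ to at most $\log_2((B+n_*+H)/B)\le\ell$. Hence $\sum_kZ_k\le\Gamma:=2B|S||A|\ell$ on every run.

As $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $e^{-Z_k}$ is at most $e^{-z_k/2}$. Therefore $\E\exp\sum_{k\le K}(z_k/2-Z_k)\le1$ for every $K$, and monotone convergence gives $\E\exp(\sum_kz_k/2)\le e^\Gamma$. By Markov's inequality, with probability at least $1-\delta/2$,
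\[
\sum_kz_k\le2\Gamma+2\log(2/\delta)\le64|S|^2|A|L\ell+2L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:always} and~\ref{lem:count} both hold. Consider two distributions plausible at $x$ in episode $k$, and apply Lemma~\ref{lem:diam}. If $n_k(x)<n_*$, they satisfy $d\le\min\{1,B/n_k(x)\}\le\gamma_k(x)$, where $B/0=\infty$. Otherwise at least $n_*$ successors are recorded, and $d\le B/n_*=\eta/H$.

We may therefore use $\gamma=\gamma_k+\eta/H$ in \eqref{eq:good}. The expectation there is at most $z_k+\eta$, and the threshold is $2\eta$. So $\tilde\pi_k$ is $\epsilon$-good unless $z_k>\eta$. By Lemma~\ref{lem:count}, this happens at most $66|S|^2|A|L\ell/\eta$ times, which is the stated bound.
\end{proof}

\section{Conclusion}

Both PAC bounds follow from the single implication \eqref{eq:good}, which rests on the one-step inequality \eqref{eq:step}. We never took a union bound over the constraints. Consequently, both theorems remain true for any number of constraints when $N$ is replaced by $0$ in the formulas for $\delta_P$, $L_0$ and $\delta_1$. With known costs, even the logarithmic dependence on $N$ can be removed.

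\begin{thebibliography}{99}
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{hbks} A. HasanzadeZonuzy, A. Bura, D. Kalathil and S. Shakkottai. Learning with safety constraints: Sample complexity of reinforcement learning for constrained MDPs. \emph{AAAI}, 2021. arXiv:2008.00311.
\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{lh} T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. \emph{ALT}, 2012.
\bibitem{db} C. Dann and E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. \emph{NeurIPS}, 2015.
\bibitem{efroni} Y. Efroni, S. Mannor and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem{kjn} K. C. Kalagarla, R. Jain and P. Nuzzo. A sample-efficient algorithm for episodic finite-horizon MDP with constraints. arXiv:2009.11348, 2020.
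\bibitem{vys} S. Vaswani, L. F. Yang and C. Szepesv\'ari. Near-optimal sample complexity bounds for constrained MDPs. \emph{NeurIPS}, 2022.
\bibitem{lly} C. Liu, Y. Li and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
\bibitem{kls} Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 1986.
\bibitem{fkqr} D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{fhqr} D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.
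\bibitem{wzls} Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\bibitem{levy} O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
\bibitem{zhang} M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem{alberti} P. M. Alberti. A note on the transition probability over $C^*$-algebras. \emph{Lett. Math. Phys.} 7, 1983.
\bibitem{gc} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
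\bibitem{mp} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\end{thebibliography}

\appendix
\section{Technical Appendix}

\subsection{Extended Linear Programming}\label{app:elp}

We recall the planner of \cite{hbks,efroni}. Its variables are $q_h(x,s')\ge0$, and we write $q_h(x)=\sum_{s'}q_h(x,s')$. It maximizes $\sum_{h,x}q_h(x)r(x)$ subject to
\begin{gather*}
\sum_aq_0(s,a)=\mathbb I\{s=s_0\},\qquad
\sum_aq_{h+1}(s,a)=\sum_xq_h(x,s),\\
\sum_{h,x}q_h(x)c_i(x)\le\bar C_i,\qquad
|q_h(x,s')-\widehat P(s'|x)q_h(x)|\le\beta(x,s')\,q_h(x).
\end{gather*}
Here $\beta(x,s')$ is the confidence radius, and the last constraint is omitted for unsampled pairs.

A policy and a kernel in $\M$ that meet the budgets give the feasible point $q_h(x,s')=\PP(x_h=x,\,s_{h+1}=s')$. Conversely, a feasible point defines $\pi(s,a,h)\propto q_h(s,a)$ and $Q_h(s'|x)=q_h(x,s')/q_h(x)$. Where a denominator vanishes, take any action distribution or any plausible row. Induction on $h$ shows that $(\pi,Q)$ has occupation probabilities $q$. So the program performs the joint maximization used in \eqref{eq:optimism}.

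\subsection{Why the Two Repairs Are Needed}\label{app:repair}

The proofs above do not depend on this subsection. Take $H=3$, $N=1$, $\epsilon=1/10$ and budget $\bar C_1=\theta\in(0,1)$. There are two actions and four states: $s_0$, $s_{\rm bad}$, $s_{\rm end}$ and one unreachable state. At $s_0$, action~1 earns reward $1$ and leads to $s_{\rm bad}$ with probability $\theta$. All other transitions lead to $s_{\rm end}$. Action~2 at $s_0$ costs $\theta$, and either action at $s_{\rm bad}$ costs $1$. All remaining rewards and costs are zero.

Every policy has cost $\theta$, and its value is its probability of starting with action~1. Thus $V^*=1$. Write $\hat p=\widehat P(s_{\rm bad}|s_0,1)$, and call $n$ samples of this pair \emph{misleading} if $\hat p-\beta_n(\hat p)>\theta$. In that case, under every plausible kernel, starting with action~1 costs more than $\theta$ and starting with action~2 costs at least $\theta$. The ELP must then choose action~2, whose true value is $0$.

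\paragraph{Algorithm 1 with $b=2/3$.}
Let $\theta=1-3L/(4n)$. The samples are misleading if all of them equal $s_{\rm bad}$. Since $L/n\le1/128$, this has probability $\theta^n\ge e^{-0.8L}$. As $L=\log(1/\delta)+O(1)$, the probability exceeds $\delta$ for small $\delta$. Our $\epsilon$ lies in the range allowed in \cite{hbks}, so Theorem~1 there fails as printed.

\paragraph{Algorithm 2 without either repair.}
Let $\theta=1/2$, and draw the successors of $(s_0,1)$ in advance. The algorithm never stops, because one state is unreachable. It samples $(s_0,1)$ at most once per episode. If some initial segment that can be recorded is misleading, it never samples beyond that segment. By the conditional Borel--Cantelli lemma, $\sum_kV^{\tilde\pi_k}<\infty$ almost surely on this event, so only finitely many policies are $\epsilon$-good.

If $b=2/3$, the first $j=\lfloor4L/3\rfloor+1$ samples are misleading when all equal $s_{\rm bad}$. This has probability $2^{-j}\ge\frac12e^{-0.93L}$. For the choice of $m$ in \cite{hbks} we have $L\sim\log(1/\delta)$ as $\delta\to0$, so the probability exceeds $\delta$ for small $\delta$.

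If instead all successors are recorded, then for any $b$ the radius is at most $\sqrt{L/(2n)}$ with $L$ fixed. The law of the iterated logarithm gives a misleading initial segment almost surely.

\paragraph{The size of the first repair.}
The range $[1,4]$ contains the coefficient $7/3$ of the empirical Bernstein inequality \cite{mp}. Only Lemma~\ref{lem:cover} uses $b\ge1$. The radius with $b=2/3$ at level $L$ is at least the radius with $b=1$ at level $2L/3$, so that lemma still holds with $2L/3$ in the exponent. One can therefore also keep the printed coefficient and run the algorithms with a smaller input $\delta$, at the price of a constant factor in $L$.

\end{document}
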